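# How Much of 'All-Together' Multi-Category Training Must Be Done Together?

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a multi-category kernel machine is a sum of one vector-valued term per class. We ask how much the classes must be told about each other if these terms are to be computed separately. Each term may be any function of the input, the $N$ examples of its own class, shared randomness, and a $b$-bit message prepared from all the data. The $M$ classes each lie in a ball of radius $R$ in Hilbert space, and every two are linearly separated by a gap $\Delta\le R$. Write $\rho=R^2/\Delta^2$.

We determine the necessary message length up to logarithmic factors. With $O(M^2\rho\log(MN))$ bits, error $O(M\rho\log(MN)/N)$ is attainable. If $\rho$ exceeds a constant multiple of $\log^4N$, then every method with fewer than a constant multiple of $M^2\rho/\log^3N$ bits has worst-case error $\Omega(1/\log N)$. If each class is separated from the union of the others, both statements hold with $M$ in place of $M^2$.

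We also solve the case of no message. For fixed $M$ and $\rho$, the best worst-case error is $N^{-1/\lfloor\rho\rfloor}$, up to a factor of order $\log N$. For $M\ge3$, the same rate is optimal among pairwise methods whose decisions are never circular.

## 1. Introduction

Support Vector (SV) classification with $M$ classes can be trained in one large optimisation or in many small ones. The first choice gives an unambiguous classifier and the second is faster. Hill and Doucet (2007) sought both advantages. They represent a classifier by a function $\mathbf f$ with values in $\mathbb R^{M-1}$, assemble $\mathbf f$ from independently trained pairwise pieces, and finish with a joint 'fine-tuning' stage. This raises a question that is independent of any solver: how small can the pieces be, and how much must then be left to the joint stage?

Their expansion of $\mathbf f$ has one term per class, so single classes are the natural smallest pieces. One might hope to train each term on its own data, and then reconcile the terms through a modest number of jointly chosen offsets, weights and kernel parameters.

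Our main result is that this cannot succeed in the worst case, however the terms are computed. Let $\rho$ be the squared ratio of class radius to class separation, and suppose that $\rho$ is at least a constant multiple of $\log^4N$. Unless the joint stage supplies on the order of $M^2\rho/\log^3N$ bits, the worst-case error is at least of order $1/\log N$. With $O(M^2\rho\log(MN))$ bits it can encode a separator for every pair of classes, and the error is then $O(M\rho\log(MN)/N)$. Thus, up to logarithmic factors, the joint stage must supply as much information as all the pairwise classifiers contain.

The proof starts from a cycle of two-class problems on which separately computed scores must make at least one mistake. A few bits of advice are enough to break one cycle. We therefore run many cycles at once, and prove that the chance of avoiding most of the mistakes is exponentially small, at a rate polynomial in the cycle length. The difficulty is that the scores are real numbers of unlimited precision, and each may depend on the data of every cycle.

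Section 2 defines the problem and Section 3 reviews earlier work. Section 4 constructs the cycle, and Section 5 proves the bounds on the message length. Section 6 finds the exact exponent of the learning curve when there is no message, and shows that it also governs pairwise methods that never produce circular decisions.

## 2. Setting up the Coordination Problem

Subsection 2.1 recalls the output geometry. Subsections 2.2 and 2.3 define the learning problems and the methods.

### 2.1 The Output Geometry

Let $\Theta=\{A,B,\dots\}$ be a set of $M\ge2$ classes. Following Hill and Doucet (2007), class $\theta$ has a unit target vector $\mathbf y(\theta)\in\mathbb R^{M-1}$, and distinct targets have inner product $-1/(M-1)$. A function $\mathbf f$ defines the classifier
$$h(x)=\arg\max_\theta\ \mathbf y^T(\theta)\mathbf f(x),$$
with ties resolved by a fixed ordering of the classes.

We identify inputs with their feature vectors in $F=\ell_2$. The SV solution for training data $(x_i,\vartheta_i)$ then has the form
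$$\mathbf f(x)=\sum_{\theta\in\Theta}\ \sum_{i:\vartheta_i=\theta}\mathbf V(\theta)\boldsymbol\alpha_i\langle x,x_i\rangle+\text{offset},\tag{1}$$
where the matrices $\mathbf V(\theta)$ are fixed by the geometry (Hill & Doucet, 2007, eq. 19). The term of class $\theta$ depends on the other classes only through its coefficients $\boldsymbol\alpha_i$.

Choosing the largest of $M$ real scores $g_\theta(x)$ is the special case $\mathbf f=\sum_\theta\mathbf y(\theta)g_\theta$.

### 2.2 Separated Classes

Fix $0<\Delta\le R$ and put $\rho=R^2/\Delta^2$. Two sets $X,X'\subset F$ are *$\Delta$-separated* if some unit vector $w$ satisfies $\langle w,x-x'\rangle\ge\Delta$ for all $x\in X$ and $x'\in X'$.

**Definition 1 (Separated Problems)** *A problem is a family $(P_\theta)_{\theta\in\Theta}$ of distributions on $F$, each supported in some closed ball of radius $R$. It is* pairwise separated *if every two supports are $\Delta$-separated. It is* one-against-all separated *if each support is $\Delta$-separated from the union of the others.*

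The two types are treated together by writing
$$\Lambda=\begin{cases}\lfloor M^2/4\rfloor&\text{for pairwise separated problems,}\\ \lfloor M/2\rfloor&\text{for one-against-all separated problems.}\end{cases}\tag{2}$$
Up to a constant, this is the number of separators involved.

A method knows $M,N,R,\Delta$. It receives independent samples $S_\theta\sim P_\theta^N$ and independent randomness $\omega$. Its error is
$$\mathcal E=\frac1M\sum_\theta\Pr\big(h(x)\ne\theta\big),\qquad x\sim P_\theta,$$
where the probability includes the samples and $\omega$. All maps are assumed measurable, and computation is unrestricted.

### 2.3 Coordinated Methods

**Definition 2 (Coordinated Method)** *A $b$-coordinated method computes a message $\mu\in\{0,1\}^b$ from all the samples and $\omega$. It then classifies with*
$$\mathbf f(x)=\sum_{\theta\in\Theta}\mathbf f_\theta(x;S_\theta,\mu,\omega),\tag{3}$$
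*where the $\mathbf f_\theta$ are arbitrary functions with values in $\mathbb R^{M-1}$.*

With $b=0$ this includes the nearest-neighbour rule, Parzen windows, one-class machines, and any generative model fitted separately to each class. With $b>0$ it includes these methods after a joint choice of bandwidths, offsets or a matrix mixing the scores, provided that the choices are written in $b$ bits in total. It also includes any training of (1) in which each class keeps its own data and the transcript of all exchanges has $b$ bits.

**Definition 3 (Non-Circular Pairwise Method)** *A pairwise method decides between each two classes $A,B$ using only $(x,S_A,S_B,\omega)$. It is* non-circular *if there are no samples, input and $\omega$ for which some $A$ beats $B$, $B$ beats $C$, and $C$ beats $A$. Its output is then the unique class that beats all the others.*

Such a method would give unambiguous results with no joint stage and no tie-breaking heuristic.

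## 3. Discussion of Previous Approaches

### 3.1 Pairwise and 'All-Together' Methods

Pieces consisting of two classes need no message. A hard-margin machine has expected error $O(\rho/N)$ on its pair by the leave-one-out bound (Vapnik, 1998), and the votes can simply be added (Kreßel, 1999). The individual decisions may, however, be circular.

Hsu and Lin (2002) compare the training times of the standard schemes. Daniely, Sabato, and Shalev-Shwartz (2012) compare their hypothesis classes. Alber, Zimmert, Dogan, and Kloft (2017) distribute particular 'all-together' solvers. These works concern specific schemes, whereas the terms in (3) are unrestricted.

### 3.2 Class-by-Class Methods

The closest earlier work is by Goldberg (2001, 2006). He introduced a form of PAC learning in which each class builds its own score, which corresponds to $b=0$. He gave algorithms for several concept classes and asked whether the restriction makes learning harder. In a framework inspired by his, Long, Servedio, and Simon (2007) constructed a problem that a discriminative algorithm solves and no generative algorithm does.

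Ng and Jordan (2001) compare particular generative and discriminative models. Raina, Shen, Ng, and McCallum (2003) add a few jointly trained weights to generative models. We know of no published result that determines how much joint information large-margin classification requires, or that gives the exponent in Section 6.

### 3.3 Limited Communication

Balcan, Blum, Fine, and Mansour (2012) and Kane, Livni, Moran, and Yehudayoff (2019) study the communication needed to agree on a classifier. Definition 2 is more permissive in two ways. The message may be any function of all the data. In addition, no party has to know the classifier, since each contributes real numbers after seeing the test input.

### 3.4 Sources of the Techniques

Lemma 2 below is a parallel repetition statement for a two-player game on a cycle. The general theorem of Raz (1998) depends on the length of the answers, which is unrestricted here. Hązła, Holenstein, and Rao (2016) give exponential bounds independent of that length for a family of question graphs that includes cycles. We need a rate polynomial in the cycle length, and we must allow a fraction of the games to be lost. The same quadratic scale in the cycle length occurs for the odd cycle game (Raz, 2011). Our use of reverse hypercontractivity to keep a Markov chain inside a set follows Mossel, O'Donnell, Regev, Steif, and Sudakov (2006).

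Theorem 2 is an application of random projection (Arriaga & Vempala, 2006) with one-bit measurements (Charikar, 2002). Theorem 4 combines a core-set iteration like that of Bădoiu and Clarkson (2003) with multiplicative updates like those of Littlestone (1988). Definition 3 imitates the independence and transitivity conditions of Arrow (1951).

## 4. A Cycle of Two-Class Problems

Fix integers $K,r\ge2$ and put $L=K-1$. A *word* has positions indexed by $\mathbb Z_K$ and symbols in $\{0,1,\dots,r^L\}$. For $t\in\mathbb Z_K$ and $0\le u<r^L$, let $p_t(u)$ be the word with
$$\text{symbol }\lfloor u/r^{L-k}\rfloor\text{ in position }t+k,\qquad k=0,\dots,L.$$
Successive positions thus reveal successive base-$r$ digits of $u$. For every $t$, the word $p_t(0)$ is the zero word $\mathbf 0$.

Let $q_t(u)=p_t(u)$ for $u\ne0$. Let $q_t(0)$ be the zero word with the symbol in position $t-1$ changed to $r^L$. Define
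$$U_t=\{p_t(u):0\le u<r^L\},\qquad W_t=\{q_{t+1}(u):0\le u<r^L\}.$$

In problem $t$, one class will be uniform on $U_t$ and the other on $W_t$. The sets $W_t$ and $U_{t+1}$ differ in one word, so a small sample does not distinguish them. Yet at the word $\mathbf 0$ the score built from $U_t$ should exceed that built from $W_t$, and this cannot hold all the way round the cycle.

To turn one misclassified word into many, we hide its identity. A *relabelling* $\pi=(\pi_i)_{i\in\mathbb Z_K}$ permutes the symbols separately in each position.

**Lemma 1**

*(a) Every word of $U_t$ has symbol $0$ in position $t$. Every word of $W_t$ has a nonzero symbol in position $t$ and symbol $0$ in position $t+1$.*

*(b) Let $\pi$ be a uniformly random relabelling, and let $p$ be an independent uniform word of $U_t$. For every function $\Psi\ge0$,*
$$\mathbb E\,\Psi(\pi U_t,\pi W_t,\pi p)\ \ge\ \frac1r\,\mathbb E\,\Psi(\pi U_t,\pi W_t,\pi\mathbf 0).$$

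**Proof of Lemma 1**

Position $t$ of $q_{t+1}(v)$ contains $\iota(v)$, where $\iota(0)=r^L$ and $\iota(v)=v$ otherwise. Part (a) follows from this and the definition of $p_t$.

For (b), fix $u<r^{L-1}$ and let $\oplus$ denote digitwise addition modulo $r$. Define a relabelling $\kappa$ as follows.

- In position $t+k$, for $1\le k\le L$, send $s$ to $s\oplus\lfloor u/r^{L-k}\rfloor$ if $s<r^{k-1}$, and fix all other symbols.
- In position $t$, fix $0$ and send $\iota(v)$ to $\iota(v\oplus ru)$.

Then $\kappa p_t(v)=p_t(v\oplus u)$ for $v<r^{L-1}$, and $\kappa$ fixes the other words of $U_t$. Also $\kappa q_{t+1}(v)=q_{t+1}(v\oplus ru)$ for every $v$. Hence $\kappa$ preserves both $U_t$ and $W_t$, and sends $\mathbf 0$ to $p_t(u)$.

Since $\pi\kappa$ is uniform, the triples $(\pi U_t,\pi W_t,\pi p_t(u))$ and $(\pi U_t,\pi W_t,\pi\mathbf 0)$ have the same law. The indices $u<r^{L-1}$ make up a fraction $1/r$ of all indices, which proves (b). ∎

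## 5. Coordination Bounds

Subsection 5.1 proves the inequality for many simultaneous cycles. Subsection 5.2 deduces the lower bound, and Subsection 5.3 gives the upper bound.

### 5.1 A Direct Product Inequality

Let $K\ge4$ be even and let $G\ge1$. The *vertices* are those $a\in\mathbb Z_K^G$ whose coordinates all have the same parity. For each vertex $a$ and each $\sigma\in\{-1,1\}^G$ there is a directed *edge* $(a,\sigma)$ from $a$ to $a+\sigma$. Densities refer to uniform measure.

Given real functions $\varphi_1,\dots,\varphi_G$ on the vertices, say that $(a,\sigma)$ has a *fault at $j$* if
$$\sigma_j\big(\varphi_j(a)-\varphi_j(a+\sigma)\big)\le0.$$
An edge and its reverse $(a+\sigma,-\sigma)$ have the same faults. Each $\varphi_j$ may depend on all $G$ coordinates.

**Lemma 2** *For any functions $\varphi_1,\dots,\varphi_G$, the edges with fewer than $G/(4K)$ faults have density at most*
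$$2K\exp\left(-\frac{G}{16K^2}\right).$$

We use the following form of reverse hypercontractivity (Borell, 1982; Mossel et al., 2006). Let $\sigma$ be uniform on $\{-1,1\}^G$, and obtain $\sigma'$ by flipping each coordinate independently with probability $1/(2m)$, where $m>1$. For any sets $H,H'$ of densities $\lambda,\lambda'$,
$$\Pr(\sigma\in H,\ \sigma'\in H')\ge(\lambda\lambda')^m.\tag{4}$$
This is the two-function inequality with correlation $1-1/m$ and both exponents equal to $1/m$.

**Proof of Lemma 2**

Let $E$ be the set of edges in question and let $\alpha$ be its density, which we may assume is positive. Put $m=K/2$.

Consider a random walk of $m$ edges $(a_0,\sigma^1),\dots,(a_{m-1},\sigma^m)$, with $a_i=a_{i-1}+\sigma^i$. The first edge is uniform. Each $\sigma^{i+1}$ is obtained from $\sigma^i$ by flipping coordinates independently with probability $1/K$. Let $Q$ be the probability that all $m$ edges lie in $E$. We bound $Q$ from both sides.

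*Upper bound.* Call coordinate $j$ *straight* if $\sigma_j^1=\dots=\sigma_j^m$. These events are independent, and each has probability $(1-1/K)^{m-1}\ge1/2$.

A coordinate is straight exactly when its displacement is $m$ modulo $K$. The endpoints $(a_0,a_m)$ therefore reveal which coordinates are straight. They do not reveal which way round the cycle those coordinates went. Indeed, the sign sequences of different coordinates are independent of each other and of $a_0$, and the two constant sequences are equally likely. Conditionally on the endpoints, the directions of the straight coordinates are therefore independent uniform signs.

Choose signs $\tau_j$, as functions of the endpoints, such that
$$\tau_j\big(\varphi_j(a_0)-\varphi_j(a_m)\big)\le0.$$
If coordinate $j$ is straight with direction $\tau_j$, then by telescoping some edge of the walk has a fault at $j$. The number $X$ of such coordinates is binomial with $G$ trials and success probability at least $1/4$.

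If the walk stays in $E$, then $X<mG/(4K)=G/8$. Hoeffding's inequality gives
$$Q\le e^{-G/32}.\tag{5}$$

*Lower bound.* Put $\lambda=\alpha/(4m)$. Define $E_m=E$ and, for $i=m-1,\dots,1$,
$$E_i=\{e\in E:\ \Pr(\text{the edge following }e\text{ lies in }E_{i+1})\ge\lambda^{2m}\}.$$
Let $d_i$ be the density of $E\setminus E_i$. We claim that $d_i\le d_{i+1}+2\lambda$.

Call a vertex *poor* if less than a fraction $\lambda$ of its outgoing edges lie in $E_{i+1}$. The edges of $E$ that leave poor vertices have density at most $d_{i+1}+\lambda$. Since $E$ is closed under reversal, the same holds for the edges of $E$ that enter poor vertices.

Now let $a$ be a vertex that is not poor. The set $H'=\{\sigma':(a,\sigma')\in E_{i+1}\}$ has density at least $\lambda$. Put
$$H=\{\sigma:\Pr(\sigma'\in H'\mid\sigma)<\lambda^{2m}\}.$$
If $H$ had density at least $\lambda$, then (4) would give $\Pr(\sigma\in H,\sigma'\in H')\ge\lambda^{2m}$, contrary to the definition of $H$. So at most a fraction $\lambda$ of the edges entering $a$ belong to $E\setminus E_i$. This proves the claim.

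It follows that $E_1$ has density at least $\alpha-2m\lambda\ge\lambda$. Following the walk through $E_1,\dots,E_m$ gives
$$Q\ge\lambda\cdot\lambda^{2m(m-1)}\ge\lambda^{2m^2}=\lambda^{K^2/2}.$$
Together with (5), this gives $\lambda\le\exp(-G/(16K^2))$. Finally, $\alpha=2K\lambda$. ∎

### 5.2 The Lower Bound

**Theorem 1** *Fix either type of separation, with $\Lambda$ as in (2). Let $K\ge4$ be an even integer such that*
$$12K\le\rho\qquad\text{and}\qquad b+\log_2(4K)\le\frac{\Lambda\rho}{800K^3}.\tag{6}$$
*For every $N\ge1$ and every $b$-coordinated method, there is a problem of that type on which*
$$\mathcal E\ge\frac{N^{-1/(K-1)}}{400K}.$$
*Its distributions have finite support on the sphere of radius $R$ about the origin.*

**Proof of Theorem 1**

We construct a random problem and bound the average error.

*The problem.* Split $\Theta$ into halves $\Theta_0,\Theta_1$ of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Select $\Lambda$ pairs from $\Theta_0\times\Theta_1$: all of them in the pairwise case, and a maximum matching in the one-against-all case.

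Give each selected pair $G_0=\lfloor\rho/(12K)\rfloor$ copies of the construction of Section 4, with
$$L=K-1,\qquad r=\lceil(12N)^{1/L}\rceil\le4N^{1/L}.$$
The total number of copies is $G=\Lambda G_0\ge\Lambda\rho/(24K)$. Also $G\ge M/3$, and each class takes part in at most $G/\lfloor M/2\rfloor\le3G/M$ copies.

For each copy $j$, independently draw a uniform *phase* $t_j\in\mathbb Z_K$ and a uniform relabelling $\pi^j$. Suppose that the copy belongs to $(A,B)\in\Theta_0\times\Theta_1$. If $t_j$ is even, give $\pi^jU_{t_j}$ to $A$ and $\pi^jW_{t_j}$ to $B$. If $t_j$ is odd, give them the other way round.

Take orthonormal vectors $e_\theta$, $e_j$ and $e_{j,i,s}$ for all classes $\theta$, copies $j$, positions $i$ and symbols $s$. Represent a word $p$ in copy $j$ of the pair $(A,B)$ by
$$c\Big(e_A+e_B+e_j+\sum_{i\in\mathbb Z_K}e_{j,i,p_i}\Big),\qquad c=\frac R{\sqrt{K+3}}.$$
This vector has norm $R$. The distribution $P_\theta$ chooses one of the copies involving $\theta$ uniformly, and then a uniform word from the set given to $\theta$ there. A class in no selected pair is a point mass at $Re_\theta$.

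*Separation.* For distinct classes $\theta,\theta'$, put
$$w=\tfrac12e_\theta+\sum_js_j\big(e_{j,t_j,\pi^j_{t_j}(0)}-\tfrac12e_j\big).$$
The sum is over the copies that they share, if any. The sign $s_j$ is $1$ if $\theta$ received the $U$ set, and $-1$ otherwise.

By Lemma 1(a), $\langle w,x\rangle\ge c/2$ on class $\theta$ and $\langle w,x\rangle=0$ on class $\theta'$. Since $\|w\|^2\le\frac14+\frac54G_0\le\frac32G_0$, the squared gap is at least
$$\frac{R^2}{6G_0(K+3)}\ge\frac{R^2}{12G_0K}\ge\Delta^2.$$
In the matching case, take $\theta'$ to be the partner of $\theta$, or any other class if it has none. Then $w$ vanishes on every class except $\theta$. The problem therefore has the required type.

*The samples.* Generate each training point by choosing a copy and an index $u\in\{0,\dots,r^L-1\}$, independently of the phases and relabellings. The point is $\pi^jp_{t_j}(u)$ or $\pi^jq_{t_j+1}(u)$, according to the set that its class received.

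Call a copy *clean* if none of its training points has index $0$. The expected number of other copies is at most $MN/r^L\le M/12\le G/4$. With probability at least $1/2$, the number $G'$ of clean copies is therefore at least $G/2$.

Condition on a choice of copies and indices for which this holds. Condition also on $\omega$, on all the relabellings, and on the phases of the copies that are not clean.

For a clean copy $j$, let $a_j$ and $a'_j$ be the even and odd members of $\{t_j,t_j+1\}$, and write $a'=a+\sigma$. Then $(a,\sigma)$ is uniform among the edges leaving even vertices in the graph of Subsection 5.1, with $G'$ coordinates.

Recall that $p_t(u)=q_t(u)$ for $u\ne0$. A training point in clean copy $j$ is thus $\pi^jp_{a_j}(u)$ if its class is in $\Theta_0$, and $\pi^jp_{a'_j}(u)$ if its class is in $\Theta_1$. Hence the samples of $\Theta_0$ depend only on $a$, and those of $\Theta_1$ only on $a'$.

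*Mistakes.* Let $x_j$ represent the word $\pi^j\mathbf 0$ in copy $j$. This point does not depend on the phases, and it always belongs to the class that received the $U$ set. For a clean copy of $(A,B)$, that class is $A$ if $\sigma_j=1$ and $B$ if $\sigma_j=-1$.

Fix a value of the message. Splitting (3) between the two halves gives functions $\varphi_j$ such that
$$(\mathbf y(A)-\mathbf y(B))^T\mathbf f(x_j)=\varphi_j(a)-\varphi_j(a').$$
There are finitely many vertices. Adding a sufficiently small constant of suitable sign to $\varphi_j$ on the even vertices therefore resolves every tie as the classifier does, and changes no other sign. After this adjustment, a fault at $j$ implies that $x_j$ is misclassified.

Faults are invariant under reversal, so the bound of Lemma 2 also holds among edges leaving even vertices. By a union bound, the probability that *some* message gives fewer than $G'/(4K)$ faults is at most
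$$2^b\cdot2K\exp\left(-\frac G{32K^2}\right)\le2^b\cdot2K\exp\left(-\frac{\Lambda\rho}{768K^3}\right)\le\frac12,$$
using (6). Now remove the conditioning. With probability at least $1/4$, the method misclassifies at least $G/(8K)$ of the points $x_j$, whichever message it selects. Thus
$$\sum_j\Pr(x_j\text{ is misclassified})\ge\frac G{32K}.\tag{7}$$

*From special points to the error.* Fix a copy $j$ and its phase. Let $\Psi(U,W,p)$ be the probability that the word $p$ of copy $j$ is not assigned to the class holding $U$, given that the two sets of this copy are $U,W$. This probability is over the other copies, the samples and $\omega$. The law of the samples depends on $\pi^j$ only through the two sets, so Lemma 1(b) applies.

It shows that a uniform point of the $U$ set is misclassified with probability at least $r^{-1}\Pr(x_j\text{ is misclassified})$. That set has weight at least $1/(3G)$ in the definition of $\mathcal E$. By (7), the average of $\mathcal E$ over the random problem is at least
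$$\frac1{3G}\cdot\frac1r\cdot\frac G{32K}\ge\frac{N^{-1/L}}{384K}.$$
Some problem attains at least the average. ∎

Three extensions follow from the same proof.

1. We used only that $\mathbf f$ is a sum of two terms, one for each half of $\Theta$. The bound therefore also applies to merging two machines, each trained jointly on half of the classes.
2. Each point of the construction is described by $O(K(K+\log N)+\log(M\rho))$ bits. A message containing training examples is covered at this cost per example.
3. The result holds for a Gaussian kernel on a Euclidean space of sufficiently high dimension. For the kernel $\exp(-\|x-x'\|^2/(2R^2))$, feature vectors have norm $1$, and the function $R^{-1}\langle w,x\rangle\exp(-\|x\|^2/(2R^2))$ has norm $\|w\|$. All our points have norm $R$, so the ratio in this feature space is at most $e\rho$.

### 5.3 The Upper Bound

**Theorem 2** *There is an absolute constant $c_1$ with the following property. For either type of separation and every $N\ge2$, there is a $b$-coordinated method such that*
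$$b\le c_1\Lambda\rho\log(MN)\qquad\text{and}\qquad\mathcal E\le\frac{c_1M\rho\log(MN)}N$$
*on every problem of that type.*

**Proof of Theorem 2**

Put $k=\lceil64\pi\rho\ln(MN^2)\rceil$. Let $\omega$ supply independent Gaussian functionals $\xi_i(v)=\sum_l\xi_{il}v_l$ for $i\le k$, where the $\xi_{il}$ are standard normal. For each $v\in F$ the series converges almost surely; assign the value $0$ where it does not.

Let $z$ be the first example of class $A$. A *test* for $A$ is specified by signs $s\in\{-1,1\}^k$ and a multiple $\tau$ of $\Delta/2$ in $[-3R,0]$. It accepts $x$ if
$$\|x-z\|\le2R\qquad\text{and}\qquad\frac{\sqrt{\pi/2}}k\sum_{i=1}^ks_i\xi_i(x-z)\ge\tau.\tag{8}$$
A test is described by $\beta=O(\rho\log(MN))$ bits.

In the pairwise case, $A$ has one test against each other class. In the one-against-all case, it has one test against all of them. For each test, the message gives parameters that accept $S_A$ and reject the opposing samples, or default parameters if there are none. There are at most $4\Lambda$ tests. The score $g_A(x)$ is $1$ if all tests of $A$ accept $x$, and $0$ otherwise.

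We first show that suitable parameters usually exist. Let $w$ be a unit separator of $A$ from the opposing classes. Let $c\in[-2R,0]$ be the infimum of $\langle w,x-z\rangle$ over the support of $A$. Take
$$\tau\in[c-3\Delta/4,\ c-\Delta/4],\qquad s_i=\operatorname{sign}\xi_i(w).$$
Write $v=x-z$, and let $v^\perp$ be its component orthogonal to $w$. Then $s_i\xi_i(v)$ has the law of $\langle w,v\rangle|\zeta|+\|v^\perp\|\zeta'$, for independent standard normals $\zeta,\zeta'$. This is a $\|v\|$-Lipschitz function of $(\zeta,\zeta')$, with mean $\sqrt{2/\pi}\,\langle w,v\rangle$.

Points with $\|v\|>2R$ are correctly rejected. For every other relevant point, the mean of the statistic in (8) is on the correct side of $\tau$ by at least $\Delta/4$. Gaussian concentration bounds the probability of a mistake by
$$\exp\left(-\frac k{64\pi\rho}\right)\le\frac1{MN^2}.$$
Suitable parameters therefore exist with probability at least $1-1/N$.

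Next condition on $z$ and $\omega$, and fix a class involved in the test. The probability that some test is correct on its last $N-1$ examples, yet has error above $\epsilon$ on that class, is at most $2^\beta e^{-(N-1)\epsilon}$. Integrating over $\epsilon$, the chosen test has expected error at most
$$\frac1N+\frac{\beta+1}{N-1}$$
on that class.

A point of $A$ is misclassified only if a test of $A$ rejects it, or a test directed against $A$ accepts it. There are at most $2(M-1)$ such tests, and the result follows. ∎

### 5.4 Summary of Coordination Bounds

In Theorem 1, take $K$ to be the smallest even integer with $K\ge1+\log_2N$. Then $N^{-1/(K-1)}\ge1/2$, and the two theorems give the following threshold.

**Corollary 1** *There are absolute constants $c_0,c_1,c_2>0$ such that the following holds for either type of separation, whenever $N\ge4$ and $\rho\ge c_2\log^4N$. The least worst-case error $\mathcal E^*(b)$ of a $b$-coordinated method satisfies*
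$$\mathcal E^*(b)\ge\frac{c_0}{\log N}\quad\text{if }\ b\le\frac{c_0\Lambda\rho}{\log^3N},$$
$$\mathcal E^*(b)\le\frac{c_1M\rho\log(MN)}N\quad\text{if }\ b\ge c_1\Lambda\rho\log(MN).$$

Theorem 1 also measures the cost of a shorter message. For any $K$ satisfying (6), error below $1/(800K)$ requires more than $2^{K-1}$ examples per class. When $b\ge\log_2\rho$, one may take $K$ of order
$$\min\{\rho,\ (\Lambda\rho/b)^{1/3}\},$$
provided that this quantity exceeds an absolute constant.

## 6. Methods without Coordination

When $b=0$, the exponent of the learning curve can be found exactly. Throughout this Section, problems are pairwise separated and
$$L=\lfloor\rho\rfloor.$$

### 6.1 The Lower Bound

**Theorem 3** *Consider any $0$-coordinated method with $M\ge2$, or any non-circular pairwise method with $M\ge3$. For every $N\ge1$ there is a pairwise separated problem on which*
$$\mathcal E\ge\frac{N^{-1/L}}{28M(L+1)}.$$

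**Proof of Theorem 3**

Use Section 4 with $K=L+1$ and $r=\lceil(6N)^{1/L}\rceil\le7N^{1/L}$. Represent a word $p$ by $\Delta\sum_ie_{i,p_i}$.

For $t\in\mathbb Z_{2K}$, put $\theta_t=A$ when $t$ is even and $\theta_t=B$ when $t$ is odd. In the pairwise case only, change $\theta_{2K-1}$ to a third class $C$. Subscripts of words and of their sets are read modulo $K$.

Draw a uniform relabelling $\pi$. In problem $t$, class $\theta_t$ is uniform on $\pi U_t$ and class $\theta_{t+1}$ is uniform on $\pi W_t$. Every other class $\theta$ is a point mass at $\Delta e_\theta$, in a new orthogonal direction.

By Lemma 1(a), each of the two sets has a constant position, so it lies in a ball of radius $\Delta\sqrt L\le R$. The vector $e_{t,\pi_t(0)}$ separates them with gap $\Delta$, and the vectors $e_\theta$ separate the point masses.

Give each of the two or three classes $\theta_t$ a list of $N$ uniform indices, and use these same lists in all $2K$ problems. With probability at least $1/2$, no index is zero. On this event class $\theta_t$ has the same sample, say $S(t)$, in problems $t-1$ and $t$. Fix $\omega$, and suppose that the point $x^*$ representing $\pi\mathbf 0$ is classified correctly in every problem.

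For a $0$-coordinated method, $(\mathbf y(A)-\mathbf y(B))^T\mathbf f(x^*)$ is a function of the sample of $A$ minus a function of the sample of $B$. Resolve ties as in the proof of Theorem 1. We obtain numbers with $\varphi(t)>\varphi(t+1)$ for every $t\in\mathbb Z_{2K}$, which is impossible.

For a pairwise method, call $(\theta_t,S(t))$ *entry $t$*. At $x^*$, each entry beats the next. The last entry, which has label $C$, thus beats entry $0$ and loses to entry $2K-2$. There is therefore some $t\le2K-3$ such that it beats entry $t$ and loses to entry $t+1$. These three entries have distinct labels and form a circular decision, again a contradiction.

For uniform $t$, the point $x^*$ is consequently misclassified with probability at least $1/(4K)$. By Lemma 1(b), the average error is at least $1/(4KrM)$. ∎

### 6.2 A Method Attaining the Exponent

**Theorem 4** *For every $N\ge3$ there are scores $g_\theta$, each computed from $S_\theta$ alone, such that choosing the largest score gives*
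$$\mathcal E\le c(\rho)\,M\,N^{-1/L}\log N$$
*on every pairwise separated problem. The constant $c(\rho)$ depends only on $\rho$. This method is both $0$-coordinated and non-circular pairwise.*

Each score will be a weighted sum of radial functions centred in the convex hull of its class. Moving a rival centre across the gap reduces its squared distance to every point of the true class by at least $\Delta^2$. The true class will compete with all such moved centres without knowing them.

**Proof of Theorem 4**

Since $R^2<(L+1)\Delta^2$, we may put
$$\eta=\frac{(L+1)\Delta^2-R^2}{L+3},\qquad\delta=\Delta^2-\eta,\qquad s=\frac\eta{8R^2},\qquad T=\left\lceil\frac{64R^4}{\eta^2}\right\rceil.$$
These quantities are positive, $s<1$, and $R^2+\eta<(L+1)\delta$. The integer $T$ depends only on $\rho$. With $n=\lfloor(N-1)/2\rfloor$, define
$$k(x,z)=n^{-\lfloor\|x-z\|^2/\delta\rfloor/L}\in(0,1].$$
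We describe the score of a class $A$ whose sample begins $x_0,x_1,\dots,x_n,x'_1,\dots,x'_n$.

*The centres.* A *move* replaces $z$ by $(1-s)z+sx_i$ for some $1\le i\le n$. Let $Z$ consist of all points reachable from $x_0$ in at most $T$ moves. Then $|Z|\le(n+1)^T$.

Suppose that a fixed function $\psi$ satisfies $\psi(x)\ge\|x-a\|^2$ on the support of $A$, for some $a\in F$. Put
$$\operatorname{miss}_\psi(z)=P_A\{x:\|x-z\|^2>\psi(x)+\eta\}.$$
Starting at $z=x_0$, scan $x_1,\dots,x_n$, and move towards $x_i$ whenever $\|x_i-z\|^2>\psi(x_i)+\eta$. Let $Z_\psi$ be the set of points visited. We claim that
$$Z_\psi\subseteq Z,\qquad|Z_\psi|\le T+1,\qquad\mathbb E\min_{z\in Z_\psi}\operatorname{miss}_\psi(z)\le\frac Tn.\tag{9}$$

To see this, replace $a$ by its projection onto the closed convex hull of the support. This preserves the assumption on $\psi$, and the hull has diameter at most $2R$. A move from $z$ to $z^+$ gives
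$$\begin{aligned}\|z^+-a\|^2&=(1-s)\|z-a\|^2+s\|x_i-a\|^2-s(1-s)\|x_i-z\|^2\\&\le\|z-a\|^2-s\eta+4R^2s^2\\&=\|z-a\|^2-\frac{\eta^2}{16R^2}.\end{aligned}$$
There are therefore at most $T$ moves. At each of the $n$ steps, the conditional probability of a move is $\operatorname{miss}_\psi$ of the current point. Summing these probabilities proves (9).

*The weights.* Start with $\nu_0(z)=1/|Z|$ on $Z$. Write $u_i(x)=\sum_z\nu_i(z)k(x,z)$, and update
$$\nu_i(z)=\nu_{i-1}(z)\left(1+\frac{k(x'_i,z)}{1+u_{i-1}(x'_i)}\right),\qquad i=1,\dots,n.$$
Each update adds less than $1$ to the total weight, so the final total is at most $n+1$. Since $v\le\log_2(1+v)$ on $[0,1]$, every $z\in Z$ satisfies
$$\sum_{i=1}^n\frac{k(x'_i,z)}{1+u_{i-1}(x'_i)}\le\log_2\frac{\nu_n(z)}{\nu_0(z)}\le(T+1)\log_2(n+1).$$
Let $x\sim P_A$ be a fresh point. Conditionally on $x_0,\dots,x_n$, each $x_i'$ is independent of $u_{i-1}$, and $u_{i-1}\le u_n$. Taking expectations gives
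$$\mathbb E\left[\frac{k(x,z)}{1+u_n(x)}\ \Big|\ x_0,\dots,x_n\right]\le\frac{(T+1)\log_2(n+1)}n\qquad(z\in Z).\tag{10}$$

*The score.* Let $Z_0=Z_\psi$ for the constant function $\psi=R^2$. This function is admissible because the class has radius $R$, and $Z_0$ is computable from the sample. Define
$$g_A(x)=u_n(x)+n\sum_{z\in Z_0}k(x,z).$$
If $\|x-z\|^2\le R^2+\eta$, then $k(x,z)\ge1/n$. Hence (9) gives
$$\Pr\big(g_A(x)<1+u_n(x)\big)\le T/n.\tag{11}$$
The score is a nonnegative combination of functions $k(\cdot,z)$. Its total weight is at most $(T+3)n$, and its centres lie in the convex hull of its class.

*Comparison with another class.* Let $w$ be a unit separator of $A$ from $B$, and fix a point $z_B$ in the convex hull of the support of $B$. For $x$ in the support of $A$,
$$\|x-(z_B+\Delta w)\|^2\le\|x-z_B\|^2-\Delta^2=:\psi(x).$$
Choose $z\in Z_\psi$ minimising $\operatorname{miss}_\psi$. This choice depends on the sample of $A$ only through $x_0,\dots,x_n$.

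If $\|x-z\|^2\le\psi(x)+\eta=\|x-z_B\|^2-\delta$, then $k(x,z_B)\le n^{-1/L}k(x,z)$. Otherwise we still have $k(x,z_B)\le n^{-1/L}$, because $\|x-z_B\|^2\ge\Delta^2>\delta$. By (9) and (10),
$$\mathbb E\,\frac{k(x,z_B)}{1+u_n(x)}\le n^{-1/L}\,\frac{(2T+1)\log_2(n+1)}n.$$

The centres and weights of $g_B$ are independent of $S_A$ and $x$, so this bound may be summed over them. Markov's inequality and (11) now give
$$\Pr\big(g_B(x)\ge g_A(x)\big)\le\frac Tn+(T+3)(2T+1)\,n^{-1/L}\log_2(n+1).$$
Summing over $B\ne A$ completes the proof. ∎

For fixed $M$ and $\rho$, Theorems 3 and 4 determine the optimal worst-case rate up to a factor of order $\log N$. The ratio $\rho$, which is only a multiplier in the SV bound $O(\rho/N)$, here sets the exponent. That exponent jumps at every integer value of $\rho$.

## 7. Conclusion

A multi-category kernel machine can be written as a sum over classes, but in the worst case it cannot be trained that way with little coordination. When $\rho$ is at least of order $\log^4N$, the joint stage needs $M^2\rho$ bits for pairwise separated classes and $M\rho$ bits for one-against-all separated classes, up to logarithmic factors.

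The results bear on both stages of the procedure of Hill and Doucet (2007). Pairs are the smallest groups of classes whose terms can be trained independently at the usual rate. Their decisions must still be reconciled afterwards, by voting or by a joint stage, because a pairwise method that is never circular has worst-case error at least of order $N^{-1/\lfloor\rho\rfloor}$.

The lower bounds use feature spaces whose dimension grows with $N$, and they do not predict performance on a particular data set. Two questions remain open. We do not know whether the power $1/3$ in Subsection 5.4 is optimal, or whether the error $1/\log N$ in Corollary 1 can be raised to a constant.

## References

Alber, M., Zimmert, J., Dogan, U., & Kloft, M. (2017). Distributed optimization of multi-class SVMs. *PLoS ONE*, *12*(6). arXiv:1611.08480.

Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, *63*, 161–182.

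Arrow, K. J. (1951). *Social Choice and Individual Values*. Wiley.

Bădoiu, M., & Clarkson, K. L. (2003). Smaller core-sets for balls. In *Proceedings of the Symposium on Discrete Algorithms*.

Balcan, M.-F., Blum, A., Fine, S., & Mansour, Y. (2012). Distributed learning, communication complexity and privacy. In *Proceedings of the Conference on Learning Theory*.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, *180*, 225–234.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. In *Proceedings of the Symposium on Theory of Computing*.

Daniely, A., Sabato, S., & Shalev-Shwartz, S. (2012). Multiclass learning approaches: A theoretical comparison with implications. In *Advances in Neural Information Processing Systems*, Vol. 25.

Goldberg, P. W. (2001). When can two unsupervised learners achieve PAC separation? In *Proceedings of the Conference on Computational Learning Theory*.

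Goldberg, P. W. (2006). Some discriminant-based PAC algorithms. *Journal of Machine Learning Research*, *7*, 283–306.

Hązła, J., Holenstein, T., & Rao, A. (2016). Forbidden subgraph bounds for parallel repetition and the density Hales–Jewett theorem. arXiv preprint.

Hill, S. I., & Doucet, A. (2007). A framework for kernel-based multi-category classification. *Journal of Artificial Intelligence Research*, *30*, 525–564.

Hsu, C.-W., & Lin, C.-J. (2002). A comparison of methods for multi-class support vector machines. *IEEE Transactions on Neural Networks*, *13*, 415–425.

Kane, D., Livni, R., Moran, S., & Yehudayoff, A. (2019). On communication complexity of classification problems. In *Proceedings of the Conference on Learning Theory*.

Kreßel, U. H.-G. (1999). Pairwise classification and support vector machines. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

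Long, P. M., Servedio, R. A., & Simon, H. U. (2007). Discriminative learning can succeed where generative learning fails. *Information Processing Letters*, *103*(4), 131–135.

Mossel, E., O'Donnell, R., Regev, O., Steif, J. E., & Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, *154*, 299–336.

Ng, A. Y., & Jordan, M. I. (2001). On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In *Advances in Neural Information Processing Systems*, Vol. 14.

Raina, R., Shen, Y., Ng, A. Y., & McCallum, A. (2003). Classification with hybrid generative/discriminative models. In *Advances in Neural Information Processing Systems*, Vol. 16.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, *27*(3), 763–803.

Raz, R. (2011). A counterexample to strong parallel repetition. *SIAM Journal on Computing*, *40*(3), 771–777.

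Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.
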